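# Discounted LQR: counting and assigning the intervals of instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time discounted linear quadratic regulator with a stabilizable plant and positive definite weights. We ask which subsets of $[0,1]$ can be the set of discount factors for which the optimal feedback is not stabilizing. These are exactly the finite unions of closed intervals in $[0,1)$, and a problem with $n$ states has at most $n^2$ such intervals. Conversely, any $\ell\ge1$ disjoint closed intervals in $(0,1)$ are obtained exactly with one input and $\lceil2\sqrt\ell\rceil+1$ states. For almost all endpoints, this dimension is optimal up to an additive constant. With one more state, the same intervals are obtained on every controllable, open-loop stable, single-input plant, by choosing the state weight alone. Finally, for $n\ge8$ and $0<\eta\le1/32$, the largest possible number of stability intervals in which the spectral radius drops to $1-\eta$ is $n\min\{n,1/\eta\}$, up to a factor $O(\log n)$.

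## I. Introduction

Under standard assumptions, the optimal feedback of the discounted linear quadratic regulator (LQR) is stabilizing when the discount factor $\gamma$ is close to $1$ [2, Corollary 3]; see [3] for recent guarantees of this type under model mismatch. One may thus expect a threshold that separates stable from unstable values of $\gamma$. De Brusse, Daafouz, Granzotto, Postoyan and Nešić [1, Example 1] give a two-state problem with no such threshold: as $\gamma$ grows, stability is lost and later recovered. Since $\gamma$ is often tuned, or increased during learning [4], it is useful to know how far this phenomenon can go. This leads to three questions.

1) How many times can stability be lost for a plant with $n$ states?
2) Which sets of non-stabilizing discount factors can occur, and on which plants?
3) How do the counts change if stability must be recovered with a given margin?

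For question 1), we prove that there are at most $n^2$ intervals of instability, whatever the number of inputs.

Our main result answers question 2) and shows that this order is attained. The number of intervals that can be placed at arbitrary prescribed positions is $n^2/4+O(n)$. No special plant is needed. For any controllable single-input plant whose state matrix has spectral radius different from $1$, the state weight alone assigns that many intervals, provided the prescription agrees with the open-loop behavior at $\gamma=0$. The result extends to several inputs when the state matrix is cyclic and both weights are free.

For question 3), we give upper and lower bounds that match up to a logarithmic factor. The count remains quadratic for margins of order $1/n$, and becomes nearly linear for a small fixed margin.

The conditions in [1] test one value of $\gamma$ at a time, and we are not aware of earlier work that counts or assigns these intervals. In economics, Mitra and Nishimura [5] impose a condition that excludes a return to stability as the discount factor decreases. Inverse optimality results [6], [7] prescribe a policy at a single discount factor, whereas here one cost must produce the prescribed behavior at all of them. Stability intervals of explicitly parametrized matrices and polynomials are studied in [8]–[10].

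Several of our tools are classical. The upper bound uses elimination, as in [8], [9], applied to the symplectic pencil [11]. The constructions borrow two ideas from the theory of real algebraic curves: perturbing a reducible curve, as Harnack and Hilbert did, and separating scales by convex exponents, as in Viro's patchworking [12]. The upper bound with margin adapts the combination of Graeffe's root powering and Pellet's test used in root isolation [13].

Sections II and III give the notation and the problem. Sections IV, V and VI treat questions 1), 2) and 3), respectively, and Section VII concludes.

## II. Notation

We write $\mathbf 1$ for the identity matrix and $M\succ0$ when $M$ is symmetric positive definite. The spectral radius of a matrix, or the largest modulus of the roots of a polynomial, is denoted by $\rho$, with $\rho=0$ for a nonzero constant polynomial. *Schur* means $\rho<1$. A matrix is *cyclic* if all its eigenspaces have dimension one. For a polynomial $p$, we set $p^\sharp(z):=z^{\deg p}p(1/z)$, and $\bar p$ is obtained by conjugating the coefficients. The boundary $\partial W$ of $W\subset[0,1]$ is taken relative to $[0,1]$. A closed interval is compact and may be a single point.

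## III. Problem statement

### A. Discounted LQR

A *problem* $(A,B,Q,R)$ consists of the system and cost

$$x_{k+1}=Ax_k+Bu_k,\qquad \sum_{k\ge0}\gamma^k\big(x_k^\top Qx_k+u_k^\top Ru_k\big),$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $\gamma\in[0,1]$. We keep the assumptions of [1].

**Standing Assumption.** $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$. □

Standard LQR theory [14], applied to $(\sqrt\gamma A,\sqrt\gamma B)$, gives the optimal gain $K_\gamma=-\gamma(R+\gamma B^\top P_\gamma B)^{-1}B^\top P_\gamma A$, where $P_\gamma\succ0$ solves the Riccati equation. It also shows that $\sqrt\gamma A_\gamma$ is Schur, where $A_\gamma:=A+BK_\gamma$. With $E:=BR^{-1}B^\top$, the Riccati equation and the gain formula yield

$$\gamma A^\top P_\gamma A_\gamma=P_\gamma-Q,\qquad(\mathbf 1+\gamma EP_\gamma)A_\gamma=A.\tag{1}$$

### B. Loss and recovery of stability

The object of this paper is the *instability set*

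$$\mathcal U:=\{\gamma\in[0,1]:\rho(A_\gamma)\ge1\}.$$

We call its connected components *windows*, and those of $[0,1]\setminus\mathcal U$ *stability intervals*. We always have $1\notin\mathcal U$. As $K_0=0$, we have $0\in\mathcal U$ if and only if $\rho(A)\ge1$.

**Example 1** ([1, Example 1]). For $A=\begin{bmatrix}-0.97&0\\3.88&0.97\end{bmatrix}$, $B=\begin{bmatrix}2\\-1\end{bmatrix}$, $Q=\operatorname{diag}(2,3)$ and $R=5$, a single window, approximately $[0.02,0.12]$, is found numerically in [1]. □

### C. Objectives

We first bound the number of windows. We then solve the inverse problem: given $W$, find a problem of small dimension, or weights for a given plant, such that $\mathcal U=W$. Lastly, we count the stability intervals that contain a point where $\rho(A_\gamma)\le1-\eta$.

## IV. Stability analysis based on a two-variable polynomial

We begin by encoding the spectra of all the matrices $A_\gamma$ in one polynomial. Let $\mathcal S_n$ be the space of *kernels* $F(z,w)=\sum_{i,j=0}^nM_{ij}z^iw^j$ with $M$ real symmetric, and let $\mathcal P_n$ be the open subset where $M\succ0$. For $F$ regarded as an element of $\mathcal S_n$, define the polynomial

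$$\chi_F(z,\gamma):=(\gamma z)^nF\big(z,1/(\gamma z)\big)=\sum_{i,j}M_{ij}z^i(\gamma z)^{n-j}.$$

When $M_{nn}>0$, the polynomial $a_F:=\chi_F(\cdot,0)/M_{nn}$ is monic of degree $n$.

We say that $\chi_F(\cdot,\gamma)$ *splits* if some circle centered at $0$ passes through none of its roots and encloses exactly $n$ of them. Then $p_F(\cdot,\gamma)$ denotes the monic polynomial with these $n$ roots, and $\rho_F(\gamma):=\rho(p_F(\cdot,\gamma))$. By Rouché's theorem, splitting is an open condition on $(F,\gamma)\in\mathcal S_n\times\mathbb C$. The coefficients of $p_F$ are analytic there, since the power sums of the enclosed roots are contour integrals.

The *kernel of a problem* is

$$F(z,w):=\det\begin{bmatrix}z\mathbf 1-A&E\\-Q&w\mathbf 1-A^\top\end{bmatrix}.\tag{2}$$

Transposing and exchanging the blocks shows that $F\in\mathcal S_n$, and clearly $M_{nn}=1$. The next lemma is a two-variable form of classical facts [6], [11].

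**Lemma 1.**

(i) Let $F$ be as in (2), let $\gamma\in[0,1]$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_\gamma$. Then, for some $\kappa_\gamma>0$,

$$\chi_F(z,\gamma)=\kappa_\gamma\prod_{i=1}^n(z-\lambda_i)(1-\gamma\lambda_iz).\tag{3}$$

Hence $\chi_F(\cdot,\gamma)$ splits along $|z|=\gamma^{-1/2}$ (along any large circle if $\gamma=0$), and $\rho_F(\gamma)=\rho(A_\gamma)$.

(ii) Let $m=1$, $R=1$ and $(A,B)$ be controllable, with $a(z):=\det(z\mathbf 1-A)$. Then $Q\mapsto F-a(z)a(w)$ is a linear bijection from the symmetric matrices onto $\mathcal S_{n-1}$. It maps the positive definite matrices onto $\mathcal P_{n-1}$.

(iii) Every $F\in\mathcal P_n$ with $n\ge1$ is a positive multiple of the kernel of a controllable single-input problem. □

*Proof.* (i) By (1), we have

$$\begin{bmatrix}\mathbf 1&0\\\gamma^2zA_\gamma^\top P_\gamma&\mathbf 1\end{bmatrix}\begin{bmatrix}z\mathbf 1-A&E\\-\gamma zQ&\mathbf 1-\gamma zA^\top\end{bmatrix}\begin{bmatrix}\mathbf 1&0\\\gamma zP_\gamma&\mathbf 1\end{bmatrix}=\begin{bmatrix}(\mathbf 1+\gamma EP_\gamma)(z\mathbf 1-A_\gamma)&E\\0&\mathbf 1-\gamma zA_\gamma^\top\end{bmatrix}.$$

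Taking determinants gives (3) with $\kappa_\gamma=\det(\mathbf 1+\gamma EP_\gamma)$. The splitting follows from $\sqrt\gamma|\lambda_i|<1$.

(ii) A Schur complement in (2) gives $F=a(z)a(w)+\beta(w)^\top Q\beta(z)$, where $\beta(z):=\operatorname{adj}(z\mathbf 1-A)B$. By controllability, the entries of $\beta$ form a basis of the polynomials of degree less than $n$.

(iii) Taking the Schur complement of $M_{nn}$ in $M$ gives $F/M_{nn}=a_F(z)a_F(w)+F_0$ with $F_0\in\mathcal P_{n-1}$. Apply (ii) to a companion pair with characteristic polynomial $a_F$. ∎

In particular, for any $F\in\mathcal P_n$, the function $\rho_F$ is continuous on $[0,1]$, with $\rho_F(0)=\rho(a_F)$ and $\rho_F(1)<1$. We can now bound the number of windows.

**Theorem 1.** For any problem with $n$ states, the following hold.

(i) $A_\gamma$ has an eigenvalue on the unit circle for at most $2n^2$ values of $\gamma\in[0,1]$.

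(ii) $\mathcal U$ is a union of at most $n^2$ disjoint closed intervals in $[0,1)$.

(iii) Any subset of $\partial\mathcal U$ that is algebraically independent over $\mathbb Q$ has at most $n(n+3)/2$ elements. □

*Proof.* (i) Let $F$ be as in (2) and let $\mathbb F$ be the field generated by its coefficients. The polynomials $\chi_F(\pm1,\cdot)\in\mathbb F[\gamma]$ have degree at most $n$ and are nonzero at $\gamma=1$. The eigenvalues $\pm1$ thus account for at most $2n$ values.

For nonreal eigenvalues, set $x=z+1/z$. By symmetry of $M$, the part of $z^{-n}\chi_F$ that is odd under $z\mapsto1/z$ is

$$\tfrac12\sum_{i>j}M_{ij}(\gamma^{n-j}-\gamma^{n-i})(z^{i-j}-z^{j-i}).$$

Therefore

$$z^{-n}\chi_F(z,\gamma)=U(x,\gamma)+(1-\gamma)(z-1/z)V(x,\gamma),$$

where $U,V\in\mathbb F[x,\gamma]$ have degree at most $n$ and $n-1$, respectively, in each variable. Suppose $A_{\gamma_0}$ has a nonreal eigenvalue $z_0$ with $|z_0|=1$, and set $x_0=z_0+1/z_0$. Then $\gamma_0<1$, and taking real and imaginary parts gives $U=V=0$ at $(x_0,\gamma_0)$.

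This common zero is isolated in $\mathbb C^2$. Indeed, at a nearby common zero, $z$ and $1/z$ are roots of $\chi_F(\cdot,\gamma)$ close to the unit circle, hence roots of $p_F(\cdot,\gamma)$. So $\prod_{i,j}(1-\lambda_i\lambda_j)$, taken over the roots of $p_F(\cdot,\gamma)$, vanishes. This product is holomorphic in $\gamma$ near $[0,1]$ and nonzero at $1$, so its zeros are isolated. Thus $\gamma=\gamma_0$, which leaves finitely many $x$.

Let $g:=\gcd(U,V)$ in $\mathbb F[x,\gamma]$. A polynomial in two complex variables has no isolated zero, so $g(x_0,\gamma_0)\neq0$. Hence $(x_0,\gamma_0)$ is a common zero of the coprime polynomials $U/g$ and $V/g$, which therefore cannot both be independent of $x$. Their resultant in $x$ is a nonzero element of $\mathbb F[\gamma]$ of degree at most $2n(n-1)$, and it vanishes at every such $\gamma_0$. The total is at most $2n+2n(n-1)=2n^2$.

(ii) By continuity and (i), $\mathcal U$ is closed and has a finite number $\ell$ of windows. If $\ell\geq1$, pick $\gamma_1<\dots<\gamma_{2\ell}=1$ alternately inside and outside $\mathcal U$. For $s>1$ close to $1$, the pair $(sA,sB)$ is stabilizable. The problem $(sA,sB,Q,R)$ has closed-loop matrix $sA_\gamma$ at the discount factor $\gamma/s^2$. For $s$ close enough to $1$, its spectral radius at the points $\gamma_i/s^2$ is alternately strictly above and strictly below $1$. By (i), $2\ell-1\le2n^2$, so $\ell\le n^2$.

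(iii) The proof of (i) shows that every point of $\partial\mathcal U$ is algebraic over $\mathbb F$. As $M$ is symmetric and $M_{nn}=1$, this field is generated by $n(n+3)/2$ numbers. ∎

**Example 1 revisited.** Here

$$5F=5(z^2-0.9409)(w^2-0.9409)+8(z-0.97)(w-0.97)+3(z-6.79)(w-6.79).$$

Thus $5\chi_F(1,\gamma)\approx117.43\gamma^2-17.13\gamma+0.2955$. Its roots, approximately $0.0200$ and $0.1259$, are the ends of the window observed in [1]. □

## V. Assigning the instability set

We call $W\subset[0,1)$ *admissible* if it is a finite union of disjoint closed intervals, none of which is $\{0\}$. Then $\partial W\subset(0,1)$. We denote by $\ell(W)$ the number of these intervals that do not contain $0$.

We first explain how to preserve windows exactly under perturbations (Section V-A). We then construct problems with prescribed windows (Section V-B), and transfer the construction to a given plant (Section V-C).

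### A. Preserving windows under perturbations

Let $W$ be admissible. For $c\in\partial W$, set $\nu_c:=2$ if $\{c\}$ is a component of $W$, and $\nu_c:=1$ otherwise. Let $I\subset[0,1]$ be a closed interval whose interior contains $\partial W$. A continuous function $f:I\to\mathbb R$ has *profile* $W$ if:

- $f<0$ on $I\setminus W$ and $f>0$ on $(I\cap W)\setminus\partial W$;
- near each $c\in\partial W$, $f$ is analytic and has a zero of order exactly $\nu_c$ at $c$.

We write $\mathcal J_Wf$ for the vector of derivatives $f^{(j)}(c)$ with $c\in\partial W$ and $0\le j<\nu_c$.

**Lemma 2.** Let $f_{\xi,\varepsilon}(\gamma)$ be jointly continuous for $\gamma\in I$ and $(\xi,\varepsilon)$ near $(\xi_0,0)$, with $\xi$ finite-dimensional. Let it be jointly analytic near $(\xi_0,0,c)$ for each $c\in\partial W$. Suppose that $f_{\xi_0,0}$ has profile $W$ and that $\xi\mapsto\mathcal J_Wf_{\xi,0}$ has a surjective differential at $\xi_0$.

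Then there exist $\xi_\varepsilon\to\xi_0$ such that, for small $\varepsilon$, $f_{\xi_\varepsilon,\varepsilon}$ has profile $W$ and $\xi\mapsto\mathcal J_Wf_{\xi,\varepsilon}$ has a surjective differential at $\xi_\varepsilon$. □

*Proof.* The implicit function theorem gives $\xi_\varepsilon\to\xi_0$ with $\mathcal J_Wf_{\xi_\varepsilon,\varepsilon}=0$, and surjectivity is an open condition. On a small fixed interval around each $c$, the derivative of order $\nu_c$ keeps its strict sign. Taylor's formula then gives the required signs on that interval. On the compact remainder of $I$, they persist by continuity. ∎

We say that $F\in\mathcal P_n$ *realizes* $W$ if the following hold.

- **(R1)** $\rho_F-1$ has profile $W$ on $[0,1]$.
- **(R2)** For each $c\in\partial W$, the roots of $p_F(\cdot,c)$ on the unit circle form a single pair of simple nonreal conjugate roots.
- **(R3)** $G\mapsto\mathcal J_W(\rho_G-1)$ has a surjective differential at $G=F$.

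Property (R2) makes $\rho_G(\gamma)$ jointly analytic near $(F,c)$, so (R3) is meaningful. All three properties are invariant under positive scaling of $F$.

### B. Design with a free plant

The key step is that adding two states to a problem with $n$ states allows $n$ new windows. We append a pair of poles on the unit circle and prescribe its radial displacement as a function of $\gamma$.

**Lemma 3.** Let $n\ge0$ and let $F\in\mathcal P_n$ realize $W$, with $0\notin W$ and $a_F(0)\ne0$. Let $W'$ be admissible and disjoint from $W$, with $\ell(W')\le n$. For all but finitely many $\zeta$ on the unit circle, $W\cup W'$ is realized by kernels $\Phi\in\mathcal P_{n+2}$ with $a_\Phi$ arbitrarily close to $(z-\zeta)(z-\bar\zeta)a_F$. □

*Proof.* *Step 1: choice of $\zeta$.* The polynomial $\chi^\flat(z,\gamma):=z^{2n}\chi_F(1/z,\gamma)$ has the nonzero constant $M_{0n}$ as its leading coefficient in $z$. Hence any nonconstant factor of $\chi^\flat$ remains nonconstant at $\gamma=0$.

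At $\gamma=0$, the polynomials $\chi_F$ and $\chi^\flat$ are proportional to $a_F$ and $z^na_F^\sharp$. These are coprime, because the roots of $a_F$ satisfy $0<|z|<1$. So $\chi_F$ and $\chi^\flat$ are coprime and have finitely many common zeros. Moreover, the coefficient of $\gamma^n$ in $\chi_F$ is $z^nF(z,0)\not\equiv0$.

For $|\zeta|=1$, set

$$D(\gamma):=\zeta^{-n}\chi_F(\zeta,\gamma),\qquad\text{so that}\qquad\bar D(\gamma)=\zeta^{-n}\chi^\flat(\zeta,\gamma).$$

For all but finitely many $\zeta$, the point $\zeta$ is nonreal, $\deg D=n$, and $D,\bar D$ are coprime. Fix such a $\zeta$ and let $q(z):=(z-\zeta)(z-\bar\zeta)$. Note that $D$ has no real root and that $D(1)=F(\zeta,\bar\zeta)>0$.

*Step 2: the perturbation.* Consider the real-linear map $Y\mapsto(Y\bar D+\bar YD)/2$ on complex polynomials of degree at most $n+1$. By coprimality, its null space consists of $\mathrm iD$ times the real polynomials of degree at most $1$. Its rank is therefore $2n+2$, so it maps onto the real polynomials of degree at most $2n+1$.

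For each such real polynomial $\varphi$, choose a preimage $Y_\varphi$, linearly in $\varphi$. After adding a real multiple of $\mathrm iD$, we may assume that $Y_\varphi(1)$ is real. Then $Y_\varphi(1)=\varphi(1)/D(1)$.

Next, the map $H\mapsto H(\zeta,\cdot)$ on $\mathcal S_{n+2}$ has null space $q(z)q(w)\mathcal S_n$, hence rank $2n+5$. It takes values in the complex polynomials of degree at most $n+2$ that are real at $\bar\zeta$. This space has real dimension $2n+5$, so the map is onto it. We can thus choose $H_\varphi\in\mathcal S_{n+2}$, linearly in $\varphi$, such that

$$\gamma^{n+2}H_\varphi(\zeta,\bar\zeta/\gamma)=(1-\bar\zeta^2)(1-\gamma\zeta^2)Y_\varphi(\gamma),\tag{4}$$

since the right-hand side is real at $\gamma=1$. Setting $\gamma=\bar\zeta^2$ and $\gamma=1$ gives

$$H_\varphi(\zeta,\zeta)=0,\qquad H_\varphi(\zeta,\bar\zeta)=|1-\zeta^2|^2\varphi(1)/D(1).\tag{5}$$

Let $\varphi_0:=\prod_{c\in\partial W'}(\gamma-c)^{\nu_c}$. Its degree is at most $2n+1$, it is positive at $1$, and $-\varphi_0$ has profile $W'$. For $\xi=(G,\varphi)$ near $\xi_0:=(F,\varphi_0)$, define

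$$\Phi:=q(z)q(w)G(z,w)+\varepsilon H_\varphi(z,w)\in\mathcal S_{n+2}.$$

*Step 3: positivity.* The coefficient matrix of $q(z)q(w)G$ is positive semidefinite. Its null space consists of the vectors $(\alpha\zeta^i+\bar\alpha\bar\zeta^i)_{i=0}^{n+2}$ with $\alpha\in\mathbb C$. By (5), the quadratic form of $H_\varphi$ takes the value $2|\alpha|^2H_\varphi(\zeta,\bar\zeta)$ on such a vector, which is positive for $\alpha\ne0$. A Schur complement then shows that $\Phi\in\mathcal P_{n+2}$ for all small $\varepsilon>0$, uniformly for $\xi$ near $\xi_0$.

*Step 4: discount factors near $1$.* For $|z|=1$ and $t=1/\gamma\ge1$, the equation $\chi_\Phi(z,\gamma)=0$ means $\Phi(z,t\bar z)=0$. We have

$$\Phi(z,t\bar z)=\big[|z-\zeta|^2+(t-1)(1-\zeta\bar z)\big]\,\big[(z-\bar\zeta)(t\bar z-\zeta)G(z,t\bar z)\big]+\varepsilon H_\varphi(z,t\bar z).$$

The first bracket has nonnegative real part. The quotient of $H_\varphi(z,t\bar z)$ by the second bracket is positive at $(z,t,\xi)=(\zeta,1,\xi_0)$, so it has positive real part nearby. Hence $\Phi(z,t\bar z)\neq0$ there for every $\varepsilon>0$. By conjugation, the same holds for $z$ near $\bar\zeta$.

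On the rest of the circle, $\Phi(z,t\bar z)$ equals $|q(z)|^2F(z,\bar z)>0$ at $(t,\xi,\varepsilon)=(1,\xi_0,0)$, and remains nonzero nearby by compactness.

There is thus $\delta>0$ such that $\chi_\Phi(\cdot,\gamma)$ has no root on the unit circle for $\gamma\in[1-\delta,1]$, for all $\xi$ near $\xi_0$ and all small $\varepsilon>0$. As $\rho_\Phi(1)<1$, we obtain $\rho_\Phi<1$ on $[1-\delta,1]$. We decrease $\delta$ so that $W\cup W'\subset[0,1-\delta)$.

*Step 5: discount factors in $I:=[0,1-\delta]$.* Since $q^\sharp=q$,

$$\chi_\Phi=q(z)q(\gamma z)\chi_G+\varepsilon\chi_{H_\varphi}.$$

At $\varepsilon=0$ and $\gamma\in I$, this splits with $p_\Phi=q\,p_G$. At $(\xi_0,0)$, the root $\zeta$ is simple, because

$$\zeta\,\partial_z\chi_\Phi(\zeta,\gamma)=\zeta^{n+2}(1-\bar\zeta^2)(1-\gamma)(1-\gamma\zeta^2)D(\gamma)\ne0.$$

It therefore continues to an analytic root $\mu(\xi,\varepsilon,\gamma)$, equal to $\zeta$ whenever $\varepsilon=0$. The function $\psi:=(|\mu|-1)/\varepsilon$ extends analytically to $\varepsilon=0$. Implicit differentiation and (4) give, for $G=F$ and $\varepsilon=0$,

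$$\psi=-\operatorname{Re}\frac{Y_\varphi(\gamma)}{(1-\gamma)D(\gamma)}=-\frac{\varphi(\gamma)}{(1-\gamma)|D(\gamma)|^2}.\tag{6}$$

Let $\tilde\rho:=\rho\big(p_\Phi/((z-\mu)(z-\bar\mu))\big)$, which equals $\rho_G$ at $\varepsilon=0$, and set $f_{\xi,\varepsilon}:=\max\{\tilde\rho-1,\psi\}$. As $W$ and $W'$ are disjoint, $f$ coincides with $\tilde\rho-1$ near $\partial W$ and with $\psi$ near $\partial W'$. It is thus analytic near these points, and $f_{\xi_0,0}$ has profile $W\cup W'$.

At $\varepsilon=0$, the vector $\mathcal J_Wf$ depends only on $G$, with surjective differential by (R3). For $G=F$, the linear map $\varphi\mapsto\mathcal J_{W'}f$ is onto, by (6) and Hermite interpolation. The differential of $\mathcal J_{W\cup W'}f$ is therefore block triangular and surjective, and Lemma 2 provides $\xi_\varepsilon$.

Fix a small $\varepsilon>0$. The function $\rho_\Phi-1=\max\{\tilde\rho-1,\varepsilon\psi\}$ has the sign of $f$. For each boundary point $c$, it equals $f$ or $\varepsilon f$ near $(\xi_\varepsilon,c)$. With Step 4, this gives (R1) and (R3) for the kernel $\Phi$ at $\xi_\varepsilon$.

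The roots of modulus $1$ are $\mu,\bar\mu$ at the points of $\partial W'$. At the points of $\partial W$, they are the continuation of the simple pair given by (R2) for $F$. So (R2) holds. Finally, $a_\Phi\to q\,a_F$ as $\varepsilon\to0$. ∎

We now iterate Lemma 3.

**Theorem 2.** Let $W$ be admissible and let $n\ge2\sqrt{\ell(W)}+1$, with $n\ge2$ if $0\in W$. Then some $F\in\mathcal P_n$ realizes $W$. In particular, there is a controllable single-input problem with $n$ states such that $\mathcal U=W$.

Moreover, $a_F$ can be taken arbitrarily close to any monic polynomial whose roots are $\lfloor n/2\rfloor$ nonreal conjugate pairs on the unit circle, together with $-1$ if $n$ is odd. □

*Proof.* If $n$ is even, start from $1\in\mathcal P_0$. If $n$ is odd, start from $(z+\alpha)(w+\alpha)+1\in\mathcal P_1$, with $\alpha\in(0,1)$ close to $1$. This is the kernel of a scalar problem for which $|A_\gamma|\le\alpha$, by (1). Both kernels realize the empty set.

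Apply Lemma 3 successively until order $n$ is reached, choosing each $\zeta$ close to one of the prescribed roots. The number of intervals not containing $0$ that can be added is

$$(n-2)+(n-4)+\dots=\lfloor(n-1)^2/4\rfloor\ge\ell(W),$$

where the sum runs over nonnegative terms. The interval containing $0$, if any, is added at the last step. At each step, the roots of $a_F$ are close to the unit circle, so $a_F(0)\ne0$. Lemma 1(iii) gives the problem. ∎

Theorems 1 and 2 together characterize the instability sets and, for almost all endpoints, the dimension they require.

**Corollary 1.**

(i) A set is the instability set of some problem if and only if it is a finite union of closed intervals in $[0,1)$.

(ii) Let $W$ consist of $\ell\ge1$ disjoint closed intervals in $(0,1)$, and let $n(W)$ be the least number of states of a problem with $\mathcal U=W$. Then $\sqrt\ell\le n(W)\le\lceil2\sqrt\ell\rceil+1$. For Lebesgue almost all choices of the $2\ell$ endpoints,

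$$2\sqrt\ell-\tfrac32<n(W)<2\sqrt\ell+2.$$ □

*Proof.* (i) In view of Theorems 1 and 2, it only remains to add a component $\{0\}$. To do so, take the direct sum with the scalar problem $A=B=Q=R=1$, for which $A_\gamma=1/(1+\gamma P_\gamma)$.

(ii) The first bounds follow from Theorems 1(ii) and 2. Almost all $2\ell$-tuples are algebraically independent over $\mathbb Q$. For these, Theorem 1(iii) gives $4\ell\le n(n+3)<(n+3/2)^2$. ∎

### C. Design for a given plant

The plants in Theorem 2 have their poles close to the unit circle. The next lemma uses one more state to replace the open-loop polynomial, without changing the windows.

**Lemma 4.** Let $F\in\mathcal P_{n-1}$ realize $W$, and let $a$ be real and monic of degree $n$. Suppose that

$$\rho\big((1-s)a+s\,z\,a_F\big)\ne1\quad\text{for all }s\in[0,1].\tag{7}$$

Then $a(z)a(w)+F_0$ realizes $W$ for some $F_0\in\mathcal P_{n-1}$, and (R3) holds when only $F_0$ is varied. □

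*Proof.* Scale $F$ so that $\chi_F(\cdot,0)=a_F$. For $G\in\mathcal S_{n-1}$ near $F$, let $\Phi:=G+\varepsilon a(z)a(w)\in\mathcal S_n$. For $\varepsilon>0$, we have $\Phi\in\mathcal P_n$ and

$$\frac{\chi_\Phi}{\gamma+\varepsilon}=s\,z\,\chi_G(z,\gamma)+(1-s)\,a(z)a^\sharp(\gamma z),\qquad s:=\frac\gamma{\gamma+\varepsilon}.$$

As $(G,\gamma)\to(F,0)$, the right-hand side tends to the monic polynomial in (7), uniformly in $s\in[0,1]$. Its $n$ smallest roots therefore converge uniformly to the roots of that polynomial. By (7) and continuity in $s$, there is $\delta>0$ such that $\rho_\Phi-1$ has the strict sign of $\rho(a_F)-1$ on $[0,\delta]$, for all $\varepsilon>0$ and all $G$ near $F$. Take $\delta$ smaller than every point of $\partial W$.

On $I:=[\delta,1]$ and at $\varepsilon=0$, the polynomial $\chi_\Phi=\gamma z\chi_G$ splits, with $p_\Phi=z\,p_G$. Lemma 2, with $\xi=G$ and $f=\rho_\Phi-1$, gives $G_\varepsilon$ for which (R1) and (R3) hold. Property (R2) persists because the dominant pair is simple. Take $F_0:=G_\varepsilon/\varepsilon$. ∎

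**Theorem 3.** Let $(A,B)$ be controllable with $A\in\mathbb R^{n\times n}$ cyclic, and let $W$ be admissible. Suppose that one of the following holds.

(a) $\rho(A)<1$, $0\notin W$ and $n\ge2\sqrt{\ell(W)}+2$.

(b) $\rho(A)>1$, $0\in W$ and $n\ge\max\{5,\,2\sqrt{\ell(W)}+4\}$.

Then there exist $Q\succ0$ and $R\succ0$ such that $\mathcal U=W$. When $m=1$, cyclicity follows from controllability, and $R$ can be prescribed. □

*Proof.* Let $a(z):=\det(z\mathbf 1-A)$. In each case, we first find $F\in\mathcal P_{n-1}$ that realizes $W$ and satisfies (7).

*Case (a).* The function $\mathcal B:=a/a^\sharp$ is a Blaschke product of degree $n$. Thus $|1/\mathcal B|\le1$ for $|z|\ge1$, and $z\mathcal B'/\mathcal B>0$ for $|z|=1$. The equation $\mathcal B=1$ has $n$ simple solutions, all on the unit circle, including $z=1$. Consequently,

$$b_0:=\frac{a-a^\sharp}{(1-a(0))(z-1)}$$

is a real monic polynomial of degree $n-1$ of the type allowed in Theorem 2. Note that $1-a(0)>0$, and consider

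$$g:=\frac{zb_0}{a}=\frac1{1-a(0)}\Big(1-\frac1{\mathcal B}\Big)\frac z{z-1}.$$

For $|z|\ge1$ and $z\ne1$, we have $\operatorname{Re}(1-1/\mathcal B)\ge0$ and $\operatorname{Re}(z/(z-1))\ge1/2$. Also, $g(1)=\mathcal B'(1)/(1-a(0))>0$. So $g$ takes no negative real value on $|z|\ge1$, and $(1-s)a+s\,zb_0$ is Schur for all $s\in[0,1)$.

At a root $\zeta$ of $b_0$, the number

$$\zeta g'(\zeta)=\frac{\zeta\mathcal B'(\zeta)}{1-a(0)}\,\frac\zeta{\zeta-1}$$

has positive real part. Consider the root of $zb+\tau a$ near $\zeta$, for monic $b$ of degree $n-1$. At $(b,\tau)=(b_0,0)$, the derivative of its modulus in $\tau$ is $-\operatorname{Re}\big(1/(\zeta g'(\zeta))\big)<0$, and this derivative stays negative nearby. The one remaining root is near $0$.

Hence there is $\tau_0>0$ such that $zb+\tau a$ is Schur for $0\le\tau\le\tau_0$, whenever $b$ is Schur and close to $b_0$. The compact range $0\le s\le1/(1+\tau_0)$ is covered by continuity from $b_0$. So $(1-s)a+s\,zb$ is Schur for all $s\in[0,1]$ and all such $b$.

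Theorem 2 gives $F\in\mathcal P_{n-1}$ realizing $W$ with $a_F$ close to $b_0$. As $0\notin W$, the polynomial $a_F$ is Schur, and (7) follows.

*Case (b).* Theorem 2 gives a kernel $F_1\in\mathcal P_{n-3}$ that realizes $W$. As $0\in W\setminus\partial W$, the polynomial $b:=a_{F_1}$ satisfies $\rho(b)>1$. Let $\lambda$ be a root of $a$ with $|\lambda|>1$, and let $e(z):=(z-\lambda)(z-\bar\lambda)$.

Apply Lemma 4 first with the polynomial $zb$, and then with $eb$. Both times (7) holds, since every polynomial on the segment is divisible by $b$. We obtain $F\in\mathcal P_{n-1}$ realizing $W$ with $a_F=eb$. Now (7) holds for $a$, since every polynomial on that segment vanishes at $\lambda$.

*Construction of the weights.* As $A$ is cyclic, the Hautus test gives $v\in\mathbb R^m$ such that $(A,Bv)$ is controllable: it suffices to avoid one proper subspace per eigenvalue. By Lemmas 4 and 1(ii), there is $Q_0\succ0$ such that the kernel of $(A,Bv,Q_0,1)$ realizes $W$, and (R3) holds when only the state weight is varied.

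Put $E=B(vv^\top+\varepsilon\mathbf 1)B^\top$ in (2) and apply Lemma 2 with $\xi=Q$ and $I=[0,1]$. For small $\varepsilon>0$, we get $Q\succ0$ and $R=(vv^\top+\varepsilon\mathbf 1)^{-1}$ such that $\mathcal U=W$. When $m=1$, a common scaling of $Q$ and $R$ gives any prescribed $R$. ∎

The requirement at $\gamma=0$ in Theorem 3 is necessary, since $A_0=A$. Cyclicity cannot simply be dropped, since $A=0$ and $B=\mathbf 1$ give $A_\gamma=0$ for all weights. The number of windows is optimal up to $O(n)$: Theorem 3 assigns any $n^2/4-O(n)$ of them, while by Theorem 1(iii) almost no prescription with $\ell(W)>n(n+3)/4$ can be met.

**Example 2.** Consider a chain of $22$ unit delays, so that $A$ is the nilpotent shift and the input enters the first delay. Without control, the state is zero after $22$ steps. Since $2\sqrt{99}+2<22$, Theorem 3 gives $Q\succ0$ such that, with $R=1$, the optimal feedback fails to be stabilizing at $\gamma=0.01,0.02,\dots,0.99$ and at no other discount factor. □

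## VI. Stability intervals with a guaranteed margin

The problems of Section V are built by perturbation, so their stability margins may be very small. The next theorem shows that quadratically many stability intervals force some margins to be $O(\log n/n)$, and that margins of order $1/n$ are achievable. We say that a stability interval has *margin* $\eta$ if it contains a point where $\rho(A_\gamma)\le1-\eta$.

**Theorem 4.**

(i) For $\eta\in(0,1)$, any problem with $n$ states has at most

$$1+n\min\big\{n,\lceil\ln(6n)/\eta\rceil\big\}$$

stability intervals with margin $\eta$.

(ii) For $n\ge8$ and $0<\eta\le1/32$, there is a controllable single-input problem with $n$ states that has at least

$$\frac n{256}\min\{n,1/\eta\}$$

stability intervals with margin $\eta$, any two of which are separated by a point where $\rho(A_\gamma)>1+\eta$. □

*Proof.* (i) The bound $1+n^2$ follows from Theorem 1. Let $k:=\lceil\ln(6n)/\eta\rceil$ and let $F$ be as in (2). By (3), with $y=z^k$,

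$$\prod_{\omega^k=1}(\omega z)^{-n}\chi_F(\omega z,\gamma)=\kappa_\gamma^k\prod_{i=1}^n(1-\lambda_i^k/y)(1-\gamma^k\lambda_i^ky)=:\sum_{j=-n}^nc_j(\gamma)y^j.$$

The left-hand side shows that each $c_j$ is a real polynomial of degree at most $kn$. Define

$$\Theta:=c_0^2-2\sum_{j\ne0}2^{|j|}c_j^2,\qquad\deg\Theta\le2kn.$$

If $\rho(A_\gamma)=1$, the nonzero Laurent polynomial $\sum_jc_jy^j$ has a root on the unit circle, so $|c_0|\le\sum_{j\ne0}|c_j|$. The Cauchy–Schwarz inequality and $\sum_{0<|j|\le n}2^{-|j|}<2$ give $\Theta(\gamma)<0$.

If $\rho(A_\gamma)\le1-\eta$, then $|\lambda_i|^k\le1/(6n)$. Expanding the product, with $\tilde c_j:=c_j/\kappa_\gamma^k$, gives

$$|\tilde c_0-1|+\sum_{j\ne0}2^{|j|/2}|\tilde c_j|\le\Big(1+\frac{\sqrt2}{6n}\Big)^{2n}-1\le e^{\sqrt2/3}-1<\frac1{\sqrt2}.$$

Hence $\tilde c_0>\sqrt2\sum_{j\ne0}2^{|j|/2}|\tilde c_j|$, and $\Theta(\gamma)>0$.

Between two distinct stability intervals there is a point where $\rho(A_\gamma)=1$. So $N$ stability intervals with margin $\eta$ produce at least $2(N-1)$ zeros of $\Theta$, and $N\le1+kn$.

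(ii) Let $h:=\lfloor\min\{n/8,1/(32\eta)\}\rfloor\ge1$, $k:=2h$ and $d:=2k+2$. Then

$$k\eta\le\tfrac1{16},\qquad n-d\ge\tfrac n4,\qquad h\ge\tfrac1{64}\min\{n,1/\eta\}.\tag{8}$$

We construct a segment of polynomials of degree $d$ along which stability is recovered $h$ times. We then make the closed-loop polynomial follow this segment $n-d$ times.

Define

$$b_\theta(z):=z^{2k+2}-2\cos\theta\,z^{k+1}(z^k+2\eta)+(z^k+2\eta)^2.$$

As $\theta$ runs over $[0,\pi]$, $b_\theta$ runs over the segment from $b_0$ to $b_\pi$. For $\theta=l\pi/k$ with $l\in\{0,\dots,k\}$, its roots are the numbers $e^{\pm\mathrm i\theta}y$, where

$$y^k(y-1)=(-1)^l\,2\eta.\tag{9}$$

If $l$ is even, (9) has a real root larger than $1+\eta$, since $(1+\eta)^k\eta<2\eta$.

If $l$ is odd, let $r:=k/(k+1)$, which is less than $1-\eta$. On $|y|=r$ we have $|y^k(y-1)|\ge r^k(1-r)\ge1/(4k)>2\eta$. By Rouché's theorem, $k$ roots of (9) lie in $|y|<r$. The last root lies in $(r,1)$ by the intermediate value theorem, and satisfies $1-y=2\eta/y^k>\eta$.

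After moving the two extreme angles slightly inwards, we have $2h+1$ angles in $(0,\pi)$ at which $\rho(b_\theta)$ is alternately larger than $1+\eta$ and smaller than $1-\eta$. The first and last values are larger than $1+\eta$.

Now let $a_l:=z^l$ for $0\le l<d$ and $a_l:=z^{l-d}b_{l\pi}$ for $d\le l\le n$. Each $a_l$ is monic of degree $l$. Thus, for $\varepsilon>0$,

$$F:=\sum_{l=0}^n\varepsilon^{l(l+1)/2}a_l(z)a_l(w)\in\mathcal P_n.$$

Fix $j\in\{d+1,\dots,n\}$ and $\tau>0$. At $\gamma=\tau\varepsilon^j$,

$$\frac{\chi_F(z,\gamma)}{\varepsilon^{j(j+1)/2}\gamma^{n-j}}=\sum_{l=0}^n\varepsilon^{(l-j)(l-j+1)/2}\,\tau^{j-l}z^{n-l}a_l(z)a_l^\sharp(\gamma z).$$

Only the terms $l=j$ and $l=j-1$ survive as $\varepsilon\to0$, and the limit is $z^{n-d}(b_{j\pi}+\tau b_{(j-1)\pi})$. This polynomial has degree $n$. It equals $(1+\tau)z^{n-d}b_\theta$, where $\tau\mapsto\theta$ is a monotone bijection from $(0,\infty)$ onto $(0,\pi)$. Hence $\rho_F(\tau\varepsilon^j)\to\rho(b_\theta)$.

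For each $j$, take the $2h+1$ values of $\tau$ that correspond to the angles above. For small $\varepsilon$, all the strict inequalities carry over to $\rho_F$, and the points $\tau\varepsilon^j$ for different $j$ lie in disjoint subintervals of $(0,1)$. This gives $h(n-d)$ stability intervals with the required properties. We conclude by (8) and Lemma 1(iii). ∎

## VII. Conclusion

We have characterized the sets of discount factors on which the optimal LQR feedback fails to be stabilizing. A problem with $n$ states has at most $n^2$ windows, and $n^2/4+O(n)$ windows can be freely assigned, even on a given plant under the conditions of Theorem 3. Requiring a small fixed stability margin reduces the worst-case count to nearly linear.

Three points remain open. First, when the positions of the windows are not prescribed, their largest possible number lies between $\lfloor(n-1)^2/4\rfloor$ and $n^2$, and we do not know the leading constant. Second, we do not know whether the logarithm in Theorem 4 is needed. Third, Theorem 3 does not cover plants with $\rho(A)=1$ or with a non-cyclic state matrix.

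## References

[1] J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan, and D. Nešić, "Discounted LQR: stabilizing (near-)optimal state-feedback laws," arXiv:2508.19599, 2025.

[2] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[4] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," in *Advances in Neural Information Processing Systems*, 2021.

[5] T. Mitra and K. Nishimura, "Discounting and long-run behavior: Global bifurcation analysis of a family of dynamical systems," *J. Econ. Theory*, vol. 96, 2001.

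[6] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[7] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, vol. 40, 1986.

[8] L. Saydy, A. L. Tits, and E. H. Abed, "Guardian maps and the generalized stability of parametrized families of matrices and polynomials," *Math. Control Signals Syst.*, vol. 3, 1990.

[9] E. N. Gryazina and B. T. Polyak, "Stability regions in the parameter space: D-decomposition revisited," *Automatica*, vol. 42, 2006.

[10] J. Bu, A. Mesbahi, and M. Mesbahi, "On topological properties of the set of stabilizing feedback gains," arXiv:1904.08451, 2019.

[11] T. Pappas, A. J. Laub, and N. R. Sandell, "On the numerical solution of the discrete-time algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[12] O. Ya. Viro, "Real algebraic plane curves: constructions with controlled topology," *Leningrad Math. J.*, vol. 1, 1990.

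[13] R. Becker, M. Sagraloff, V. Sharma, and C. Yap, "A near-optimal subdivision algorithm for complex root isolation based on the Pellet test and Newton iteration," *J. Symbolic Comput.*, vol. 86, 2018.

[14] V. Kučera, "The discrete Riccati equation of optimal control," *Kybernetika*, vol. 8, 1972.
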